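# Training the Kernel in RKHM: the Statistical Price of Enlarging a $C^*$-Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning in reproducing kernel Hilbert $C^*$-module (RKHM) gains representation power by taking the kernel parameters in a larger $C^*$-algebra than the data. For a fixed kernel, the known generalization bound in normalized trace does not depend on the dimension. We study how much of this survives when the parameters are trained. Consider the $C^*$-algebra-valued polynomial kernel of fixed degree $q$ with one input channel, the squared loss, unit norm constraints, and inputs and outputs in a $p$-dimensional algebra. For every tracial enlargement, we bound the uniform generalization error from $n$ samples by $O(\sqrt{p^{q-1}\log p/n})$. The exponent $q-1$ cannot be lowered. To show this for all $q\ge2$, we build infinite-dimensional enlargements of matrix algebras from random equations over symmetric groups. For circulant data, finite-dimensional enlargements attain the bound for $q=1$ and, up to the logarithm, for $q=2$. For $q\ge 2$, even the enlargement to $p\times p$ matrices rules out every polylogarithmic bound. Finally, for odd $q\ge3$ and small constant accuracy, the best learning algorithm needs $p^{(q-1)/2+o(1)}$ samples in the worst case over algebras and enlargements. This is the square root of what uniform convergence needs.

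## 1 INTRODUCTION

Generalization bounds for kernel methods usually hold the kernel fixed (Mohri et al., 2018). The additional cost of choosing the kernel from data has been studied for scalar kernels (Srebro & Ben-David, 2006; Cortes et al., 2010) and for matrix-valued kernels (Sindhwani et al., 2013).

Hashimoto, Ikeda, and Kadri (2023a) developed supervised learning in reproducing kernel Hilbert $C^*$-module (RKHM). Their main device is a pair of $C^*$-algebras $\mathcal A_1\subseteq\mathcal A_2$. The data lie in $\mathcal A_1$, while the parameters of the kernel may lie in $\mathcal A_2$. For images with $p$ pixels, they take the circulant matrices as $\mathcal A_1$ and $\mathbb C^{p\times p}$ as $\mathcal A_2$. Parameters in $\mathcal A_1$ are then convolutional filters, and parameters outside it mix Fourier components.

Their Proposition 4.4 bounds the trace of the generalization error by $O(p/\sqrt n)$. In normalized trace this is $O(1/\sqrt n)$, so the enlargement appears to cost nothing. However, that bound concerns one fixed kernel, whereas their image experiment trains the kernel parameters by gradient descent. The later operator-norm bounds of Hashimoto et al. (2023b) also fix the kernels.

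In this paper, we ask how far the bound extends to trained parameters. We consider their polynomial kernel of degree $q$ with one input channel. Parameters and hypotheses have norm at most one, and inputs and outputs lie in the unit ball of $\mathcal A_1$, where $\dim\mathcal A_1=p$. Our results for fixed $q$ are:

- For every tracial enlargement, the uniform generalization error is $O(\sqrt{p^{q-1}\log p/n})$. The size of $\mathcal A_2$ does not enter.
- The exponent $q-1$ is optimal in every degree when infinite-dimensional enlargements are allowed. We also give explicit finite-dimensional examples for circulant data (Table 1).
- For odd $q\ge3$ and small constant accuracy, the optimal worst-case sample complexity over all algorithms has exponent $(q-1)/2$.

| $\mathcal A_1$ | $\mathcal A_2$ | Degree | Lower bound | Upper bound |
|---|---|---|---|---|
| $\mathbb C^{N\times N}$, $p=N^2$ | worst tracial enlargement | $q\ge2$ | $p^{q-1-o(1)}$ | $p^{q-1}\log p$ |
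| $Circ(p)$ | worst tracial enlargement | $q\ge2$ | $p^{q-3/2-o(1)}$ | $p^{q-1}\log p$ |
| $Circ(p)$ | worst matrix algebra | $q\ge2$ | $p^{\lfloor q/2\rfloor}$ | $p^{q-1}\log p$ |
| $Circ(p)$ | $\mathbb C^{p\times p}$ | $q\ge2$ | $(\log p)^{\omega(1)}$ | $p^{q-1}\log p$ |
| $Circ(p)$ | $\mathbb C^{p\times p}$ | $q=1$ | $\log p$ | $\log p$ |

*Table 1: Our bounds on $M$ in a uniform generalization error of order $\sqrt{M/n}$, up to factors depending on $q$.*

The sharp lower bound comes from group theory. We show that a random system of $|G|^{m/2-1-\delta}$ equations of length $m$ over a large symmetric group $G$ is solvable in a larger group, although it has only $m$ unknowns. The unknowns become the kernel parameters, and the equations become the samples.

Section 2 fixes notation, and Section 3 describes the trained hypothesis class. Section 4 treats the generalization error, and Section 5 treats arbitrary algorithms. We discuss earlier work in Section 6 and conclude in Section 7. Quoted results are stated in Appendix A, and proofs are given in Appendix B.

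## 2 PRELIMINARIES

### 2.1 Tracial Enlargements

Let $\mathcal A_1$ be a $C^*$-algebra of finite dimension $p\ge2$, and let $\mathcal X$ be its closed unit ball. We call an element of norm at most one a *contraction*.

**Definition 2.1 (Enlargement).** An *enlargement* of $\mathcal A_1$ is a $C^*$-algebra $\mathcal A_2\supseteq\mathcal A_1$ with the same unit, equipped with a faithful tracial state $\tau$. We write $\langle a,b\rangle_\tau=\tau(a^*b)$ and $\|a\|_2=\tau(a^*a)^{1/2}$, and denote the resulting Hilbert space by $L^2(\tau)$.

On a full matrix algebra, $\tau$ is the normalized trace.

**Example 2.2.** The algebra $Circ(p)$ of complex circulant matrices has the enlargements $\mathbb C^{p\times p}\otimes\mathbb C^{r\times r}$, via $x\mapsto x\otimes I$. The discrete Fourier transform identifies $Circ(p)$ with the diagonal matrices.

**Example 2.3.** The von Neumann algebra $L(\Gamma)$ of a discrete group $\Gamma$ has the trace given by $\tau(1)=1$ and $\tau(g)=0$ for $g\ne1$. It is an enlargement of the group algebra of every finite subgroup. If $\Gamma$ is the free product of a nontrivial group with $\mathbb Z$, then $L(\Gamma)$ is a $\mathrm{II}_1$ factor. In such a factor, a projection has subprojections of every smaller trace, and projections of equal trace are equivalent.

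### 2.2 RKHM and the Polynomial Kernel

For a positive definite kernel $k:\mathcal X\times\mathcal X\to\mathcal A_2$, the RKHM $\mathcal M_k$ is the completion of the functions $f=\sum_ik(\cdot,y_i)c_i$, with $c_i\in\mathcal A_2$, under the norm
$$\|f\|_k=\Big\|\sum_{i,j}c_i^*k(y_i,y_j)c_j\Big\|^{1/2}.$$

**Definition 2.4 (Hashimoto et al., 2023a, Definition 3.2, with one channel).** For $a=(a_1,\dots,a_{q+1})\in\mathcal A_2^{q+1}$, the *polynomial kernel* of degree $q$ is
$$k_a(x,y)=\psi_a(x)^*\psi_a(y),\qquad \psi_a(y)=a_{q+1}\,y\,a_q\,y\cdots y\,a_1 .$$

## 3 TRAINED POLYNOMIAL KERNELS

Training the kernel means choosing both the contractions $a_j$ and a function in the unit ball of $\mathcal M_{k_a}$. The resulting class has a simple description. Put
$$\mathcal F_q=\{x\mapsto b_0\,x\,b_1\,x\cdots x\,b_q\ \mid\ b_j\in\mathcal A_2,\ \|b_j\|\le1\}.$$

**Lemma 3.1.** After the substitution $x\mapsto x^*$, the class $\mathcal F_q$ has the same uniform closure on $\mathcal X$ as the union of the unit balls of $\mathcal M_{k_a}$ over all tuples $a$ of contractions.

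We therefore work with $\mathcal F_q$. For a distribution $P$ on $\mathcal X\times\mathcal X$, let $L_P(f)=\mathrm E\|f(x)-y\|_2^2$. This is the normalized trace of the $\mathcal A_2$-valued risk $\mathrm E|f(x)-y|^2$.

**Definition 3.2.** Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. with law $P$. The *uniform generalization error* is
$$\mathrm{Gen}_n=\sup_P\ \mathrm E\sup_{f\in\mathcal F_q}\Big(L_P(f)-\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_2^2\Big).$$
The *sample complexity* $n^*(\epsilon)$ is the least $n$ for which some algorithm, returning an arbitrary function $h:\mathcal X\to\mathcal A_2$, satisfies $\mathrm EL_P(h)\le\inf_{f\in\mathcal F_q}L_P(f)+\epsilon$ for every $P$.

Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Example 3.3.** Suppose $\mathcal A_2$ is commutative, as it is for convolutional filters. Then $f(x)=bx^q$, and symmetrization gives
$$\mathrm{Gen}_n\le\sup_P\frac2n\,\mathrm E\Big[\Big\|\sum_i\sigma_i|x_i|^{2q}\Big\|_2+2\Big\|\sum_i\sigma_iy_i^*x_i^q\Big\|_2\Big]\le\frac6{\sqrt n}.$$
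Thus any growth of $\mathrm{Gen}_n$ with $p$ is due to noncommutativity.

## 4 GENERALIZATION BOUNDS

### 4.1 Upper Bound

**Theorem 4.1.** For every $\mathcal A_1$ of dimension $p\ge2$, every enlargement, and all $q,n\ge1$,
$$\mathrm{Gen}_n\le60\sqrt{\frac{(q+2)\,p^{q-1}\log p}{n}} .$$

The input occurs $2q$ times in $\tau(f(x)^*f(x))$. We regard two opposite occurrences as a left and a right multiplication on $L^2(\tau)$. These commute, so they cost only a logarithm. Each of the two remaining blocks has degree $q-1$. The following lemma makes this precise.

**Lemma 4.2.** Let $\xi_i,\eta_i\in\mathbb C^d$ and $u_i,v_i\in\mathcal X$ for $i=1,\dots,n$. Then
$$\mathrm E\sup_{S,T}\Big|\sum_{i=1}^n\sigma_i\langle S\xi_i,\ u_i(T\eta_i)v_i\rangle_\tau\Big|\le10\sqrt{nd\log(2dp^2)},$$
where $S,T:\mathbb C^d\to L^2(\tau)$ range over the linear maps with $\|S\xi_i\|_2\le1$ and $\|T\eta_i\|_2\le1$ for all $i$.

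### 4.2 Lower Bounds

Put $\Lambda(p)=\exp\big(c(\log\log p)^2/\log\log\log p\big)$, where $c>0$ is a small absolute constant. This function grows faster than every power of $\log p$.

**Theorem 4.3.** For each $q\ge1$ there is $c_q>0$ with the following property. Let $0<\delta<1/2$, and let $p$ be sufficiently large in terms of $q$ and $\delta$. Then
$$\mathrm{Gen}_n\ge c_q\min\{1,\sqrt{M/n}\}\qquad\text{for all }n\ge1$$
in each of these cases:

- (a) $q\ge2$, $\mathcal A_1=\mathbb C^{N\times N}$ with $p=N^2$, $\mathcal A_2$ is a suitable $\mathrm{II}_1$ factor, and $M=p^{q-1-\delta}$.
- (b) $q\ge2$, $\mathcal A_1=Circ(p)$, $\mathcal A_2$ is a suitable infinite-dimensional enlargement, and $M=p^{q-3/2-\delta}$.
- (c) $q\ge2$, $\mathcal A_1=Circ(p)$, $\mathcal A_2=\mathbb C^{p\times p}\otimes\mathbb C^{r\times r}$ for a suitable $r$, and $M=p^{\lfloor q/2\rfloor}$.
- (d) $\mathcal A_1=Circ(p)$ and $\mathcal A_2=\mathbb C^{p\times p}$, with $M=\log p$ if $q=1$ and $M=\Lambda(p)$ if $q\ge2$.

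By (a), no bound valid for all enlargements can have a smaller exponent than Theorem 4.1. In (c), our $r$ is exponential in $M$. Case (d) is the pair of algebras used by Hashimoto et al. (2023a). There, training the linear kernel costs a factor of order exactly $\sqrt{\log p}$, and no bound $(\log p)^{C}/\sqrt n$ holds for the quadratic kernel.

### 4.3 Independent Words

To prove Theorem 4.3, we first reduce it to a question about equations with unitary unknowns.

A class of real functions *$\gamma$-shatters* points $z_1,\dots,z_M$ if there is $\theta\in\mathbb R$ such that, for every $\beta\in\{0,1\}^M$, some function $\varphi$ in the class satisfies $(-1)^{\beta_i}(\varphi(z_i)-\theta)\ge\gamma$ for all $i$. We apply this notion to the quadratic term and the cross term of the loss:
$$\mathcal Q=\{x\mapsto\|f(x)\|_2^2\mid f\in\mathcal F_q\},\qquad \mathcal C=\{(x,y)\mapsto\operatorname{Re}\tau(y^*f(x))\mid f\in\mathcal F_q\}.$$

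**Lemma 4.4.** Let $M\ge2$. If $\mathcal Q$ $\gamma$-shatters $M$ points, then $\mathrm{Gen}_n\ge\frac\gamma4\min\{1,\sqrt{M/n}\}$. If $\mathcal C$ $\gamma$-shatters $M$ points, then $n^*(\gamma^2/2)\ge\gamma^2M/2$.

**Definition 4.5 (Independent words).** Let $\mathcal B$ be a unital $C^*$-algebra with a faithful tracial state $\tau$, and let $G$ be a finite group of unitaries in $\mathcal B$. Consider words of *length* $m$ in unknowns $t_1,\dots,t_m$,
$$w_i=g_{i1}t_1\,g_{i2}t_2\cdots g_{im}t_m\qquad(g_{ij}\in G,\ i=1,\dots,M).$$
They are *independent in $\mathcal B$* if, for every $\beta\in\{0,1\}^M$, there are unitaries $t_1,\dots,t_m\in\mathcal B$ such that $w_i=1$ when $\beta_i=0$, and $\operatorname{Re}\tau(w_i)\le2/3$ when $\beta_i=1$.

**Lemma 4.6.** Suppose $M$ words of length $m$ are independent in $\mathcal B$. Let $\mathcal A_2=\mathbb C^{2q\times2q}\otimes\mathcal B$, and let $\mathcal A_1$ consist of the diagonal matrices with entries in $\operatorname{span}G$. If $m\le2q$, then $\mathcal Q$ $\frac1{24q}$-shatters $M$ points. If $m\le q+1$, then so does $\mathcal C$.

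The finite-dimensional examples are explicit.

**Proposition 4.7.** Let $G$ act on $\mathbb C^{|G|}\otimes\mathbb C^r$ by the regular representation on the first factor, and let $\mathcal B$ be the full matrix algebra of this space. There are $M$ independent words of length $m$ in each of these cases:

1. $G=(\mathbb Z/2\mathbb Z)^h$, $r=1$, $m=2$, and $M=h$.
2. $G=(\mathbb Z/6\mathbb Z)^h$ with $h$ large, $r=1$, $m=4$, and $M\ge\exp(c'\log^2h/\log\log h)$ for an absolute constant $c'>0$.
3. $G=\mathbb Z/N\mathbb Z$, $r=N^{k-1}2^{N^k}$, $m=4k$, and $M=N^k$, for any $k\ge1$.

The next proposition is our main construction.

**Proposition 4.8.** Fix $m\ge3$ and $\delta>0$. Suppose either that

- $G$ is a symmetric group and $1\le M\le|G|^{m/2-1-\delta}$, or that
- $G$ is cyclic and $1\le M\le|G|^{m/2-3/2-\delta}$.

Choose the coefficients $g_{ij}\in G$ independently and uniformly. With probability tending to one as $|G|\to\infty$, there is a group $\Gamma\supseteq G$ such that $L(\Gamma)$ is a $\mathrm{II}_1$ factor and $w_1,\dots,w_M$ are independent in $L(\Gamma)$.

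## 5 SAMPLE COMPLEXITY OF ARBITRARY ALGORITHMS

Failure of uniform convergence need not prevent learning. An algorithm that may leave $\mathcal F_q$ only has to estimate the cross term, in which the data occur $q+1$ times instead of $2q$ times.

**Theorem 5.1.** There is an absolute constant $C$ such that, for every $\mathcal A_1$ of dimension $p\ge2$, every enlargement, every $q\ge1$, and $0<\epsilon<1$,
$$n^*(\epsilon)\le Cq\,\epsilon^{-3}\,p^{\lfloor q/2\rfloor}\log p .$$

The algorithm returns a convex combination of hypotheses projected onto $\mathcal A_1$. We make no claim about its running time.

**Theorem 5.2.** For each $q\ge2$ there are $\epsilon_q,c_q>0$ with the following property. Let $0<\delta<1/2$, and let $p$ be sufficiently large in terms of $q$ and $\delta$. Then $n^*(\epsilon_q)\ge c_qM$ in each of these cases:

- (a) $\mathcal A_1=\mathbb C^{N\times N}$ with $p=N^2$, $\mathcal A_2$ is a suitable $\mathrm{II}_1$ factor, and $M=p^{(q-1)/2-\delta}$.
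- (b) $q\ge3$, $\mathcal A_1=Circ(p)$, $\mathcal A_2=\mathbb C^{p\times p}\otimes\mathbb C^{r\times r}$ for a suitable $r$, and $M=p$.
- (c) $q\ge3$, $\mathcal A_1=Circ(p)$, $\mathcal A_2=\mathbb C^{p\times p}$, and $M=\Lambda(p)$.

Fix an odd $q\ge3$ and a sufficiently small accuracy, and take the worst case over all pairs with $\dim\mathcal A_1\le p$. Then learning requires $p^{(q-1)/2+o(1)}$ samples, while uniform convergence requires $p^{q-1+o(1)}$. For $q=3$, case (b) matches Theorem 5.1 up to a logarithm with circulant data and finite matrices. For even $q$, the two theorems leave a gap of $p^{1/2+o(1)}$.

## 6 CONNECTION WITH EXISTING RESULTS

### 6.1 Connection with Other Generalization Bounds

Counting parameters gives a bound of order $\sqrt{\dim\mathcal A_2/n}$ for fixed $q$. This can beat Theorem 4.1 for small enlargements, but it diverges as $\mathcal A_2$ grows. Counting monomials in the data, as Caro et al. (2021) do for quantum circuits, is independent of $\mathcal A_2$ and gives $p^{2q}$ in place of our $p^{q-1}$.

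Normalized traces of alternating products also describe one-clean-qubit query algorithms. Girish (2025) bounds their Fourier $\ell_1$-norm at level $m$ by $p^{(m-2)/2}$, up to logarithms, for a fixed number of queries. With $m=2q$ and diagonal sign matrices as inputs, the usual $\ell_1$ argument turns this into $p^{2q-2}$. Theorem 4.1 halves that exponent and covers noncommutative $\mathcal A_1$.

### 6.2 Connection with Random Groups

Gromov (1993) found that random presentations collapse at density $1/2$. Ordering relators by their multiplicity in a diagram, as we do, comes from the proof by Ollivier (2004). Ashcroft & Roney-Dougal (2017) fix the relator length and let the number of generators grow. Einstein et al. (2025) treat free products with growing relator length.

In Proposition 4.8, both the length and the number of unknowns are fixed, and only the coefficient group grows. Its short relations must then be controlled. We do this by revealing permutations one value at a time, following Broder & Shamir (1987), and turning the outcome into corner weights of the kind used by Bogley & Pride (1992).

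### 6.3 Connection with Codes and Multiple Recurrence

Austin et al. (2011, Theorem 2.1) showed that traces of words of length four in a group von Neumann algebra can follow an arbitrary zero–one sequence. This is the closest precedent for independent words that we know of. It is an infinite-dimensional analogue of Proposition 4.7(3) with $k=1$. The commutator in our finite version is the device behind the catalytic branching programs of Potechin (2017).

Parts 1 and 2 of Proposition 4.7 are the Hadamard code and the matching vector code of Efremenko (2012), written as matrices. Briët et al. (2012) used such codes to obtain lower bounds in Banach space theory. Shorter codes are now known (Ball et al., 2026). Our reduction to circulant data needs queries that are translations of an abelian group, and we have not adapted those codes to it.

## 7 CONCLUSION

The dimension-free trace bound for RKHM does not extend to trained polynomial kernels with noncommutative parameters. The price of training is bounded in terms of the data algebra alone, and over all tracial enlargements its exponent is exactly $q-1$. For $q\ge3$, we do not know whether this exponent is attained by finite-dimensional enlargements, or with circulant data. The true rate for $Circ(p)\subseteq\mathbb C^{p\times p}$ with $q\ge2$ also remains open.

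## References

Ashcroft, C. J. and Roney-Dougal, C. M. On random presentations with fixed relator length. arXiv:1711.07884, 2017.

Austin, T., Eisner, T., and Tao, T. Nonconventional ergodic averages and multiple recurrence for von Neumann dynamical systems. *Pacific Journal of Mathematics*, 250:1–60, 2011.

Ball, M., Podolskii, V., and Prior, M. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

Bogley, W. A. and Pride, S. J. Aspherical relative presentations. *Proceedings of the Edinburgh Mathematical Society*, 35:1–39, 1992.

Briët, J., Naor, A., and Regev, O. Locally decodable codes and the failure of cotype for projective tensor products. *Electronic Research Announcements in Mathematical Sciences*, 19:120–130, 2012.

Broder, A. and Shamir, E. On the second eigenvalue of random regular graphs. In *FOCS*, 1987.

Caro, M. C., Gil-Fuster, E., Meyer, J. J., Eisert, J., and Sweke, R. Encoding-dependent generalization bounds for parametrized quantum circuits. *Quantum*, 5:582, 2021.

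Cortes, C., Mohri, M., and Rostamizadeh, A. Generalization bounds for learning kernels. In *ICML*, 2010.

Efremenko, K. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 41:1694–1703, 2012.

Einstein, E., Krishna M S, S., Montee, M., Ng, T., and Steenbock, M. Random quotients of free products. arXiv:2502.08630, 2025.

Girish, U. Fourier spectrum of noisy quantum algorithms. arXiv:2510.06385, 2025.

Grolmusz, V. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 20:71–86, 2000.

Gromov, M. Asymptotic invariants of infinite groups. In *Geometric Group Theory*, vol. 2. Cambridge University Press, 1993.

Hashimoto, Y., Ikeda, M., and Kadri, H. Learning in RKHM: a $C^*$-algebraic twist for kernel machines. In *AISTATS*, 2023a. arXiv:2210.11855.

Hashimoto, Y., Ikeda, M., and Kadri, H. Deep learning with kernels through RKHM and the Perron–Frobenius operator. In *NeurIPS*, 2023b.

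Howie, J. The solution of length three equations over groups. *Proceedings of the Edinburgh Mathematical Society*, 26:89–96, 1983.

Jaggi, M. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *ICML*, 2013.

Lee, W. S., Bartlett, P. L., and Williamson, R. C. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*, 42:2118–2132, 1996.

Lipton, R. J. and Tarjan, R. E. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9:615–627, 1980.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2018.

Potechin, A. A note on amortized branching program complexity. In *CCC*, 2017.

Sindhwani, V., Minh, H. Q., and Lozano, A. C. Scalable matrix-valued kernel learning for high-dimensional nonlinear multivariate regression and Granger causality. In *UAI*, 2013.

Srebro, N. and Ben-David, S. Learning bounds for support vector machines with learned kernels. In *COLT*, 2006.

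Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

# APPENDIX

## A Quoted Results

**Lemma A.1 (Tropp, 2015, Theorem 4.1.1).** For complex $d_1\times d_2$ matrices $B_i$, put $v=\max\{\|\sum_iB_iB_i^*\|,\|\sum_iB_i^*B_i\|\}$. Then $\mathrm E\|\sum_i\sigma_iB_i\|\le\sqrt{2v\log(d_1+d_2)}$.

**Lemma A.2 (Grolmusz, 2000; see Efremenko, 2012).** For large $h$, there are vectors $u_i,v_i\in(\mathbb Z/6\mathbb Z)^h$, $i=1,\dots,M$, with $M\ge\exp(c'\log^2h/\log\log h)$, such that $u_i\cdot v_i=0$ and $u_i\cdot v_l\in\{1,3,4\}$ for $i\ne l$.

**Lemma A.3 (Lipton & Tarjan, 1980).** For every $\eta>0$ there is $K$ such that every planar graph on $V$ vertices has a set of at most $\eta V$ vertices whose removal leaves components with at most $K$ vertices each.

**Lemma A.4 (Reduced pictures; Howie, 1983; Bogley & Pride, 1992, Section 1).** Let $H$ be a group, let $m\ge3$, and let $r_i=h_{i1}t_1\cdots h_{im}t_m$ with $h_{ij}\in H$. Suppose that $H\to\langle H,t_1,\dots,t_m\mid r_1,\dots,r_M\rangle$ is not injective. Then there is a nonempty connected $m$-regular multigraph on the sphere, each vertex of which has a label $i$ and a sign, such that:

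1. Each edge has a type in $\{1,\dots,m\}$. The types occur in cyclic order around each vertex, clockwise at positive vertices and counterclockwise at negative ones.
2. Adjacent vertices have opposite signs and different labels.
3. At a vertex with label $i$ and sign $\pm$, the corner between the edges of types $j-1$ and $j$ (modulo $m$) carries $h_{ij}^{\pm1}$. The product of these elements around each region is $1$, with at most one exception.

For convenience, we recall how the standard argument gives this form. A transverse null-homotopy of a nontrivial element of the kernel is a picture on a disc with no arcs reaching the boundary. Over all such elements, choose a picture with the fewest vertices, and then the fewest closed arcs.

This picture is connected. Otherwise a closed curve separates it, and we may keep only the inside if the curve is nontrivial in $H$, or discard the inside if it is trivial. Each $t_j$ occurs once in each relator, with exponent $1$. Hence an edge joins vertices of opposite signs, and they would cancel if their labels agreed. The exceptional region is the outer one.

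## B Proofs

### B.1 Proof of Lemma 3.1

A function $\sum_ik_a(\cdot,y_i)c_i$ equals $\psi_a(\cdot)^*w$ with $w=\sum_i\psi_a(y_i)c_i$, and its RKHM norm is $\|w\|$. Since $\psi_a(x)^*w=a_1^*x^*a_2^*\cdots x^*(a_{q+1}^*w)$, this gives one inclusion.

Conversely, given contractions $b_j$, put $a_{j+1}=b_j^*$. We must approximate $\psi_a(\cdot)^*$ from the unit ball of $\mathcal M_{k_a}$. The values of $\psi_a$ form a bounded subset of a finite-dimensional space, spanned by finitely many $\psi_a(y_i)$. Put $s=\sum_i\psi_a(y_i)\psi_a(y_i)^*$ and $w=s(s+\lambda)^{-1}$ for $\lambda>0$. Then $w$ is a contraction of the form above, and
$$\|\psi_a(y_i)^*(1-w)\|^2\le\|(1-w)s(1-w)\|\le\lambda.$$
Thus $\psi_a(\cdot)^*w\to\psi_a(\cdot)^*$ uniformly as $\lambda\to0$. $\square$

### B.2 Proof of Lemma 4.2

We use induction on $n$. The claim is trivial if $n=0$, or if all the $\xi_i$ or all the $\eta_i$ vanish. Otherwise, restrict to their spans and change coordinates so that $\sum_i\xi_i\xi_i^*=I$ and $\sum_i\eta_i\eta_i^*=I$, in dimensions at most $d$. This only reparametrizes $S$ and $T$.

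Let $J$ be the set of indices with $\|\xi_i\|^2\le4d/n$ and $\|\eta_i\|^2\le4d/n$. Since $\sum_i\|\xi_i\|^2\le d$ and $\sum_i\|\eta_i\|^2\le d$, at most $n/2$ indices lie outside $J$.

Represent $\mathcal A_1$ faithfully in $\mathbb C^{p\times p}$. Because $\tau$ is tracial, the formula $\pi(u\otimes v^{\mathsf T})z=uzv$ defines a $*$-homomorphism from $\mathcal A_1\otimes\mathcal A_1^{\mathsf T}$ to the operators on $L^2(\tau)$. In particular, $\pi$ is completely contractive. Put
$$B_i=\bar\xi_i\eta_i^{\mathsf T}\otimes u_i\otimes v_i^{\mathsf T},\qquad \mathbf s=(Se_\alpha)_\alpha,\qquad \mathbf t=(Te_\alpha)_\alpha,$$
where the $e_\alpha$ are the coordinate vectors. We have $\|\mathbf s\|^2=\sum_i\|S\xi_i\|_2^2\le n$, and likewise $\|\mathbf t\|^2\le n$. Hence
$$\Big|\sum_{i\in J}\sigma_i\langle S\xi_i,u_i(T\eta_i)v_i\rangle_\tau\Big|=\Big|\Big\langle\mathbf s,\ (\mathrm{id}\otimes\pi)\Big(\sum_{i\in J}\sigma_iB_i\Big)\mathbf t\Big\rangle\Big|\le n\Big\|\sum_{i\in J}\sigma_iB_i\Big\|.$$
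The right side does not depend on $S$ or $T$. Moreover,
$$\sum_{i\in J}B_iB_i^*\le\sum_{i\in J}\|\eta_i\|^2\,\bar\xi_i\xi_i^{\mathsf T}\otimes I\le\frac{4d}nI,$$
and the same bound holds for $\sum_{i\in J}B_i^*B_i$.

By Lemma A.1, the indices in $J$ contribute at most $\sqrt{8nd\log(2dp^2)}$. By induction, the others contribute at most $10\sqrt{(n/2)d\log(2dp^2)}$. Finally, $\sqrt8+10/\sqrt2<10$. $\square$

### B.3 Proof of Theorem 4.1

Write $f\in\mathcal F_q$ in two ways, $f(x)=g(x)\,x\,b_q=b_0\,x\,h(x)$, where $g$ and $h$ have degree $q-1$. By cyclicity of the trace,
$$\|f(x)\|_2^2=\tau\big(b_q^*x^*g(x)^*\,b_0\,x\,h(x)\big)=\big\langle b_0^*g(x),\ x\,\big(h(x)b_q^*\big)\,x^*\big\rangle_\tau .$$
Both $b_0^*g(x)$ and $h(x)b_q^*$ are contractions that depend linearly on $x^{\otimes(q-1)}$. So Lemma 4.2 applies to the quadratic term with $d=p^{q-1}$.

For the cross term, write $f(x)=\tilde g(x)\,x\,\tilde h(x)$, where $\tilde g$ has degree $\lceil q/2\rceil-1$ and $\tilde h$ has degree $\lfloor q/2\rfloor$. Then $\tau(y^*f(x))=\langle\tilde g(x)^*,\,x\,\tilde h(x)\,y^*\rangle_\tau$. Here $\tilde g(x)^*$ is linear in a tensor power of $x^*$, and $\tilde h(x)$ is linear in a tensor power of $x$. For $d\le p^{q-1}$ we have $\log(2dp^2)\le(q+2)\log p$. Thus, for all $x_i,y_i\in\mathcal X$,
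$$\mathrm E\sup_{f\in\mathcal F_q}\Big|\sum_{i=1}^n\sigma_i\tau(y_i^*f(x_i))\Big|\le10\sqrt{n(q+2)p^{\lfloor q/2\rfloor}\log p}.\tag{1}$$

By symmetrization, $\mathrm{Gen}_n\le\sup_P\frac2n\mathrm E\sup_f\sum_i\sigma_i\|f(x_i)-y_i\|_2^2$. Expand the square. The term $\sum_i\sigma_i\|y_i\|_2^2$ has mean zero. Since $\lfloor q/2\rfloor\le q-1$, the other two terms give the claim, with constant $2(10+20)=60$. $\square$

### B.4 Proof of Lemma 4.4

Let $\mathcal Q$ shatter $x_1,\dots,x_M$. Take $x$ uniform on these points and $y=0$. Let $N_i$ count the occurrences of $x_i$ in the sample, and set $\beta_i=1$ exactly when $N_i>n/M$. The corresponding hypothesis $f_\beta$ has generalization error
$$\sum_i\Big(\frac1M-\frac{N_i}n\Big)\big(\|f_\beta(x_i)\|_2^2-\theta\big)\ge\gamma\sum_i\Big|\frac1M-\frac{N_i}n\Big|.$$
If $n\le M/2$, the last sum is at least $1/2$. Otherwise, $N_i$ has variance $s^2\ge n/(2M)\ge1/4$ and fourth central moment at most $s^2+3s^4\le7s^4$. Hölder's inequality gives $\mathrm E|N_i-n/M|\ge s/\sqrt7$. The sum therefore has mean at least $\sqrt{M/(14n)}$, which proves the first claim.

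Now let $\mathcal C$ shatter $(x_i,y_i)_{i\le M}$, so that $\gamma\le1$. Draw $\beta$ uniformly. Let $P_\beta$ be the law of $(x_i,(-1)^{\beta_i}y_i)$ for a uniform index $i$, and put $Y=\frac1M\sum_i\|y_i\|_2^2$. The function $\gamma f_\beta$ lies in $\mathcal F_q$. Since $(-1)^{\beta_i}\theta$ has mean zero,
$$\mathrm E_\beta L_{P_\beta}(\gamma f_\beta)\le Y-2\gamma^2+\gamma^2=Y-\gamma^2 .$$
Let $h$ be the output of any algorithm, and condition on the sampled indices. If $i$ was not sampled, then $\beta_i$ is independent of $h$, so the expected loss at $i$ is at least $\|y_i\|_2^2$. Hence $\mathrm EL_{P_\beta}(h)\ge Y-n/M$. For some $\beta$, the expected excess risk is at least $\gamma^2-n/M$. $\square$

### B.5 Proof of Lemma 4.6

Appending coefficients and unknowns equal to $1$ preserves independence. So we may assume $m=2q$ in the first claim and $m=q+1$ in the second. Let $e_{j,l}$ be the matrix units of $\mathbb C^{2q\times2q}$. Given $\beta$, take $t_1,\dots,t_m$ from Definition 4.5.

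For $m=2q$, put
$$x_i=\operatorname{diag}(g_{i1},\dots,g_{iq},\,g_{i,q+1}^*,\dots,g_{im}^*)$$
and
$$b_0=\frac{e_{1,1}\otimes1+e_{1,m}\otimes t_m^*}{\sqrt2},\qquad b_q=\frac{e_{q,1}\otimes t_q+e_{q+1,1}\otimes1}{\sqrt2},$$
$$b_j=e_{j,j+1}\otimes t_j+e_{m+1-j,\,m-j}\otimes t_{m-j}^*\qquad(1\le j<q).$$
All the $b_j$ are partial isometries. Split $w_i=u_iv_i$, where $u_i=g_{i1}t_1\cdots g_{iq}t_q$. Multiplying out gives $f(x_i)=e_{1,1}\otimes\frac12(u_i+v_i^*)$. Therefore
$$\|f(x_i)\|_2^2=\frac{1+\operatorname{Re}\tau(w_i)}{4q}.$$
This equals $1/(2q)$ if $\beta_i=0$, and it is smaller by at least $1/(12q)$ if $\beta_i=1$.

For $m=q+1$, put $x_i=\operatorname{diag}(g_{i2},\dots,g_{im},0,\dots,0)$ and $y_i=e_{1,1}\otimes g_{i1}^*$. Take $b_0=e_{1,1}\otimes t_1$, $b_j=e_{j,j+1}\otimes t_{j+1}$ for $1\le j<q$, and $b_q=e_{q,1}\otimes t_m$. Then $\tau(y_i^*f(x_i))=\tau(w_i)/(2q)$, which gives a gap of at least $1/(6q)$. $\square$

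### B.6 Proof of Proposition 4.7

We write $T_u$ for the unitary induced by the translation $z\mapsto z+u$.

**Part 1.** Let $e_1,\dots,e_h$ be the standard basis of $G$, and let $w_i=T_{e_i}t_1T_{e_i}t_2$. If $t_1=t_2$ is multiplication by $(-1)^{\beta\cdot z}$, then $w_i=(-1)^{\beta_i}$.

**Part 2.** Take $u_i,v_i$ from Lemma A.2. In $\mathbb F_7$, the element $3$ has order $6$. Define
$$\Phi(X)=(X-3)(X-3^3)(X-3^4)=\sum_{j=0}^3c_jX^j,\qquad C(z)=\sum_l\beta_l\,3^{z\cdot v_l}.$$
Then $\Phi(1)\ne0$, and
$$\sum_{j=0}^3c_jC(z+ju_i)=\sum_l\beta_l\,3^{z\cdot v_l}\,\Phi(3^{u_i\cdot v_l})=\beta_i\,\Phi(1)\,3^{z\cdot v_i}.$$
Let $D_j$ be multiplication by $\exp(2\pi\sqrt{-1}\,c_jC(z)/7)$. The word
$$w_i=T_{-3u_i}D_3\,T_{u_i}D_2\,T_{u_i}D_1\,T_{u_i}D_0$$
is diagonal. It equals $1$ if $\beta_i=0$. If $\beta_i=1$, its diagonal entries are nontrivial seventh roots of unity, so $\operatorname{Re}\tau(w_i)\le\cos(2\pi/7)<2/3$.

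**Part 3.** Let $W=(\mathbb Z/N\mathbb Z)^k$. Use the space with orthonormal basis indexed by pairs $(z,R)$, where $z\in W$ and $R:W\to\{0,1\}$. The group $G$ translates the first coordinate of $z$. For $u\in W$, the operator $T_u$ is a product of $k$ elements of $G$, the $j$th conjugated by the swap of coordinates $1$ and $j$.

Given $\beta\in\{0,1\}^W$, let $X$ flip the bit $R(z)$, and let $Z$ multiply by $(-1)^{\sum_v\beta_vR(z+v)}$. The involution $T_{-u}XT_u$ flips $R(z+u)$. Hence
$$(T_{-u}XT_uZ)^2=(-1)^{\beta_u}.$$
The left side is a word of length $4k$. Its coefficients depend only on $u$, and the unitaries between them do not depend on $u$. $\square$

### B.7 Proof of Proposition 4.8

Put $\nu=m/2-1-\delta/2$, and take $K$ from Lemma A.3 with $\eta=\delta/(2m)$. The constants $C_1,\dots,C_4$ below depend only on $m$ and $K$.

**Step 1: weights.** For every list $(i_1,\dots,i_k)$ of distinct labels with $k\le K$, we define weights $\omega_{sj}\ge0$ for $s\le k$ and $j\le m$. The weight $\omega_{sj}$ will depend only on the coefficients of the words $i_1,\dots,i_s$. We show that, with probability tending to one, all lists have the following two properties.

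- **(W1)** Suppose $g_{i_{s_1}j}\,g_{i_{s_2}j}^{-1}\cdots g_{i_{s_{L-1}}j}\,g_{i_{s_L}j}^{-1}=1$, where $L$ is even, $2\le L\le K$, and cyclically consecutive indices $s_a$ are distinct. Then $\sum_{a=1}^L\omega_{s_aj}\ge1$.
- **(W2)** $\sum_{s\le k}\sum_{j\le m}\omega_{sj}\le\nu k$.

*Symmetric groups.* Let $G=\mathrm{Sym}(\ell)$. For each $j$, form a multigraph on $\{1,\dots,\ell\}$ with an edge $(s,z)$ from $z$ to $g_{i_sj}(z)$ for all $s$ and $z$. Order its edges lexicographically. Call an edge *closing* if it is a loop, or if its endpoints are joined by an undirected path of at most $K$ earlier edges. Let $\omega_{sj}$ be the fraction of the $\ell$ edges $(s,\cdot)$ that are closing.

A relation as in (W1) traces a closed walk of length $L$ from each starting point. Consecutive edges of this walk are distinct, so the walk cannot lie in a forest. Its edges thus contain a cycle, and the latest edge of that cycle in our order is closing. As the starting point varies, the edge used by the $a$th letter runs once through all edges $(s_a,\cdot)$. Averaging over starting points proves (W1).

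For (W2), we count the tuples of $mk$ permutations with more than $\nu k\ell$ closing edges in total. There are at most $2^{mk\ell}$ choices for the set of closing edges. Reveal the edges in order. A closing edge has at most $(2k+1)^K$ possible endpoints, because all degrees are at most $2k$. Any other edge has at most $\ell$. The number of tuples is therefore at most $C_1^\ell\,\ell^{(m-\nu)k\ell}$.

Since $(\ell/e)^\ell\le\ell!\le\ell^\ell$, a given list violates (W2) with probability at most $C_2^\ell|G|^{-\nu k}$. There are at most $M^k$ lists of length $k$. The total failure probability is at most $KC_2^\ell(\ell!)^{-\delta/2}$, which tends to zero.

*Cyclic groups.* Write $G=\mathbb Z/N\mathbb Z$ additively. Call $(s,j)$ *dependent* if $\sum_{s'\le s}c_{s'}g_{i_{s'}j}=0$ for some integers with $|c_{s'}|\le K$ and $c_s\ne0$. Put $\omega_{sj}=5/6$ for dependent pairs and $\omega_{sj}=1/6$ for the others.

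Consider a relation as in (W1). If some index has nonzero exponent sum, the largest such index is dependent. The weights then add up to at least $5/6+1/6$. If all exponent sums vanish, then $L\ge6$, since for $L=2$ or $4$ two cyclically consecutive indices would agree. This proves (W1).

Given the earlier coefficients, a pair is dependent with probability at most $C_3/N$. Indeed, the equation $cg=b$ has at most $|c|$ solutions when $c$ is a nonzero integer. Put $\nu'=m/2-3/2-3\delta/4$. A given list has more than $\nu'k$ dependent pairs with probability at most $C_4N^{-\nu'k}$. Summing over lists gives $O(N^{-\delta/4})$. Outside this event, the total weight is at most $(m/6+2\nu'/3)k=\nu k$, which is (W2).

**Step 2: the coefficient group embeds.** Fix coefficients for which (W1) and (W2) hold for all lists. Let $H=G\times\langle\zeta\rangle$, where $\zeta$ has order two. For $\beta\in\{0,1\}^M$, put
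$$\Gamma_\beta=\langle H,t_1,\dots,t_m\mid \zeta^{\beta_1}w_1,\dots,\zeta^{\beta_M}w_M\rangle .$$
Suppose $H\to\Gamma_\beta$ is not injective. Take the multigraph from Lemma A.4, and let $V$ be its number of vertices. It has $mV/2$ edges. By Euler's formula, its number of regions is exactly
$$(m/2-1)V+2.\tag{2}$$

By properties 1 and 2 of that lemma, the boundary of each region alternates between edges of types $j-1$ and $j$, for a single $j$. Each vertex has only one such corner, so the corners of a region lie at distinct vertices. Projecting from $H$ to $G$, each nonexceptional region gives an alternating relation among the $g_{ij}$ in which cyclically consecutive labels differ.

By Lemma A.3, remove at most $\eta V$ vertices so that every remaining component $U$ has at most $K$ vertices. List the labels occurring in $U$ as $i_1,\dots,i_k$, with multiplicities $\mu_1\ge\dots\ge\mu_k$, and put $\mu_{k+1}=0$. At each vertex of $U$ with label $i_s$, give the $j$th corner the weight $\omega_{sj}$ of this list.

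A nonexceptional region with all its corners in $U$ has at most $K$ corners. By (W1), their total weight is at least $1$. The number of these regions is thus at most
$$\sum_{s}\mu_s\sum_j\omega_{sj}=\sum_{k'=1}^k(\mu_{k'}-\mu_{k'+1})\sum_{s\le k'}\sum_j\omega_{sj}\le\nu\sum_{k'=1}^k(\mu_{k'}-\mu_{k'+1})k'=\nu|U|,$$
where we applied (W2) to the initial segments of the list.

The boundary of a region is connected. Hence every region not yet counted is exceptional or touches a removed vertex. In total, there are at most
$$\nu V+m\eta V+1=(m/2-1)V+1$$
regions. This contradicts (2). So $H$ embeds in $\Gamma_\beta$ for every $\beta$.

**Step 3: one algebra for all patterns.** Amalgamate the groups $\Gamma_\beta$ over their common subgroup $H$, and let $\Gamma$ be the free product of the result with $\mathbb Z$. Each $\Gamma_\beta$ embeds in $\Gamma$, and $L(\Gamma)$ is a $\mathrm{II}_1$ factor. Substituting the generators of $\Gamma_\beta$ for the unknowns gives $w_i=\zeta^{\beta_i}$. Since $\zeta\ne1$, we have $\tau(\zeta)=0$. The words are therefore independent in $L(\Gamma)$. $\square$

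### B.8 Proofs of Theorems 4.3 and 5.2

Lemma 4.6 turns independent words into shattered points for an auxiliary pair of algebras. We transfer these points to the pair named in each theorem, keeping a margin of at least $\gamma=1/(144q)$. Lemma 4.4 then gives the claims, with $\epsilon_q=\gamma^2/2$.

**Circulant data and matrix enlargements.** Use Proposition 4.7 with the largest group of the given form such that $p':=2q|G|\le p$. Then $p'\ge p/6$. The span of $G$ is a maximal abelian subalgebra of $\mathbb C^{|G|\times|G|}$. So the pair in Lemma 4.6 is isomorphic to the diagonal $p'\times p'$ matrices inside $\mathbb C^{p'\times p'}\otimes\mathbb C^{r\times r}$.

After the Fourier transform, this pair is a corner of $Circ(p)\subseteq\mathbb C^{p\times p}\otimes\mathbb C^{r\times r}$. Extending data and parameters by zero multiplies the margin by $p'/p\ge1/6$. Parts 1 and 2 of Proposition 4.7 give Theorem 4.3(d), and part 2 gives Theorem 5.2(c). Part 3 gives Theorem 4.3(c) with $k=\lfloor q/2\rfloor$, and Theorem 5.2(b) with $k=1$.

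**Circulant data and general enlargements.** Apply Proposition 4.8 with $m=2q$ to the cyclic group of order $\lfloor p/(2q)\rfloor$. The data algebra in Lemma 4.6 is $\mathbb C^{p'}$, where $p/2\le p'\le p$. Add $\mathbb C^{p-p'}$ as a direct summand to both algebras, giving it total trace $1-p'/p$. The data algebra becomes $\mathbb C^p\cong Circ(p)$, and the margin is at worst halved. This gives Theorem 4.3(b).

**Matrix data.** Let $p=N^2$. Take $m=2q$ for Theorem 4.3(a), and $m=q+1$ for Theorem 5.2(a). Fix a small $\kappa>0$, and let $\ell$ be maximal with $\ell!\le p^{1-\kappa}$. Then $\ell!=p^{1-\kappa-o(1)}$ and $2^\ell=p^{o(1)}$. For sufficiently small $\kappa$ and large $p$, Proposition 4.8 gives
$$\lfloor(\ell!)^{m/2-1-\kappa}\rfloor\ge p^{m/2-1-\delta}$$
independent words over $\mathrm{Sym}(\ell)$. Lemma 4.6 gives shattered points in a subalgebra $\mathcal D$ of the $\mathrm{II}_1$ factor $\mathcal A_2=\mathbb C^{2q\times2q}\otimes L(\Gamma)$. It remains to fit almost all of $\mathcal D$ into a copy of $\mathbb C^{N\times N}$.

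Write $\mathcal D=\bigoplus_\rho\mathbb C^{d_\rho\times d_\rho}$, with matrix units $e^\rho_{ab}$. We have $\sum_\rho d_\rho^2=2q\,\ell!$. There are at most $2q\,2^\ell$ summands, since the irreducible representations of $\mathrm{Sym}(\ell)$ are indexed by the partitions of $\ell$. By the Cauchy–Schwarz inequality,
$$\sum_\rho d_\rho\le2q\sqrt{2^\ell\,\ell!}=o(N).$$

Under each $e^\rho_{11}$, choose $\lfloor N\tau(e^\rho_{11})\rfloor$ orthogonal projections $s^\rho_l\in\mathcal A_2$ of trace $1/N$. For each pair $(\rho,l)$, the elements $e^\rho_{a1}s^\rho_le^\rho_{1b}$ form a system of matrix units, and different systems are orthogonal. Let $e$ be the sum of all their diagonal projections. Then $e$ commutes with $\mathcal D$, and
$$\tau(1-e)\le\frac1N\sum_\rho d_\rho=o(1).$$
Split $1-e$ into projections of trace $1/N$. Since projections of equal trace are equivalent, these systems extend to one system of $N\times N$ matrix units. Its span is a unital copy $\mathcal A_1$ of $\mathbb C^{N\times N}$ that contains $e\mathcal D$.

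Replace the points $x_i,y_i$ by $ex_i,ey_i\in\mathcal A_1$. Each moves by at most $\tau(1-e)^{1/2}$ in $\|\cdot\|_2$. By telescoping, $\|f(x_i)-f(ex_i)\|_2\le q\,\tau(1-e)^{1/2}$ for all $f\in\mathcal F_q$. So the values of all functions in $\mathcal Q$ and $\mathcal C$ change by $o(1)$, uniformly. For large $p$, the margin is at least $1/(48q)$. $\square$

### B.9 Proof of Theorem 5.1

We use the greedy approximation scheme of Lee et al. (1996), in its Frank–Wolfe form (Jaggi, 2013). Let $\Pi:\mathcal A_2\to\mathcal A_1$ be the trace-preserving conditional expectation. The closure $\mathcal K$ of $\{\Pi\circ f\mid f\in\mathcal F_q\}$ is a compact set of polynomial maps $\mathcal X\to\mathcal X$. For functions $u,v$ of $(x,y)$, write $(u,v)_P=\operatorname{Re}\mathrm E\,\tau(u^*v)$.

Set $h_0=0$. At step $s\ge0$, draw $n_0$ fresh samples, and choose $g_s\in\mathcal K$ to maximize the empirical version of $(y-h_s,g)_P$. Put
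$$h_{s+1}=(1-\alpha_s)h_s+\alpha_sg_s,\qquad\alpha_s=\frac2{s+2}.$$
We have $(y-h_s(x))/2\in\mathcal X$, and hence $\tau((y-h_s(x))^*\Pi f(x))=\tau((y-h_s(x))^*f(x))$. Condition on $h_s$. By symmetrization and (1), the expected uniform estimation error over $\mathcal K$ is at most
$$\rho=40\sqrt{(q+2)p^{\lfloor q/2\rfloor}\log p/n_0}.$$
Consequently, $\mathrm E(y-h_s,g_s)_P\ge\mathrm E(y-h_s,f)_P-2\rho$ for each fixed $f\in\mathcal F_q$.

Put $\Delta_s=\mathrm EL_P(h_s)-L_P(f)$. Expanding squares gives
$$L_P(h_s)-L_P(f)\le2(y-h_s,\,f-h_s)_P,$$
$$L_P(h_{s+1})\le L_P(h_s)-2\alpha_s(y-h_s,\,g_s-h_s)_P+4\alpha_s^2 .$$
Therefore $\Delta_{s+1}\le(1-\alpha_s)\Delta_s+4\alpha_s\rho+4\alpha_s^2$. By induction, $\Delta_s\le4\rho+16/(s+2)$ for $s\ge1$.

Take $\lceil32/\epsilon\rceil$ steps, and let $n_0$ be the least integer with $\rho\le\epsilon/8$. The expected excess risk is then at most $\epsilon$, and the total number of samples is $O(q\,\epsilon^{-3}p^{\lfloor q/2\rfloor}\log p)$. $\square$
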